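# Smooth Networks at the Edge of Chaos Have the RKHS of the Laplace Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an infinitely deep network that receives its input at every layer has the same reproducing kernel Hilbert space (RKHS) as the Laplace kernel on $\mathbb S^{d-1}$. For smooth activations such as tanh, this never happens at finite depth. At infinite depth it happens exactly at the edge of chaos, both for the covariance kernel and for the neural tangent kernel with sufficiently decaying layerwise learning rates. We also characterize the activations that yield the RKHS of an exponential power kernel there. A kink gives the power $4/3$ for the covariance kernel and $2/3$ for the tangent kernel. Finally, a smooth network of depth $L$ has the Laplace norm, up to constants independent of $L$ and $d$, on polynomials of degree up to order $\min\{L^2,L\sqrt d\}$. This range is sharp.

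## 1 Introduction

The neural tangent kernel (NTK) describes the training of very wide networks (Jacot et al., 2018). Building on Geifman et al. (2020), Chen and Xu (2021) and Bietti and Bach (2021) proved that the NTK of a deep ReLU network has the same RKHS on the sphere as the Laplace kernel. The cause is the kink of the ReLU. For an infinitely differentiable activation such as tanh, the RKHS at every fixed depth contains only infinitely differentiable functions (Holzmüller and Schölpple, 2025).

The proof of Chen and Xu suggests a second possible cause. They showed that both kernels have Maclaurin coefficients of order $n^{-3/2}$. In analytic combinatorics this rate is the signature of critical random trees, where it arises from a fixed-point equation and needs no kink. We therefore ask: *can depth alone produce the Laplace RKHS, and for which networks?*

We answer this question for networks of width $m\to\infty$ that receive the input at every layer:
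$$h_0=\sqrt q\,U_0x,\qquad h_l=\frac{\sigma_w}{\sqrt m}W_l\,\phi(h_{l-1})+\sigma_uU_lx+\sigma_bb_l\quad(1\le l\le L).\tag{1}$$
All parameters are independent standard normals, the output is one coordinate of $h_L$, and $q$ is a variance preserved by the layers. Let $X,X_z$ be jointly normal with mean $0$, variance $q$ and correlation $z$, and put
$$\chi=\sigma_w^2\,\mathbb E\,\phi'(X)^2 .$$
The network is *ordered* if $\chi<1$, at the *edge of chaos* if $\chi=1$, and *chaotic* if $\chi>1$ (Poole et al., 2016).

We say that $\phi$ has *order* $\theta\in(0,1]$ if $\mathbb E|\phi'(X)-\phi'(X_{1-t})|^2\asymp t^\theta$ for $0<t\le1$. Order $1$ means that $\phi$ has a weak second derivative with $\mathbb E\phi''(X)^2<\infty$. We call such activations *smooth*. Activations with kinks, such as ReLU and hard tanh, have order $1/2$.

The layer $j$ steps below the output is trained with learning rate $\eta_j\ge0$, where $0<\sum_j\eta_j<\infty$. This covers geometric layerwise decay and training only the last few layers. Let $N_L$ be the resulting NTK and $N=\lim_{L\to\infty}N_L$. If only $\eta_0$ is nonzero, $N$ is a multiple of the limiting covariance kernel $G$.

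Write $\mathcal H_\gamma$ for the RKHS of the exponential power kernel $K_\gamma(x,y)=e^{-\|x-y\|^\gamma/\sigma}$, $0<\gamma<2$, so that $\mathcal H_{\rm Lap}=\mathcal H_1$. Under the standing assumptions of Section 2.1, there are exactly two ways to obtain the Laplace RKHS.

**Theorem 1.** *Let $d\ge2$. The limit $N$ exists and satisfies $\mathcal H_N(\mathbb S^{d-1})=\mathcal H_{\rm Lap}(\mathbb S^{d-1})$ if and only if one of the following holds:*

1. *$\chi<1$, $\phi$ has order $1/2$, and $\eta_j>0$ for some $j\ge1$;*
2. *$\chi=1$, $\phi$ is smooth, and $\sum_j j\eta_j<\infty$.*

The first case is the kink mechanism, and the second is the tree mechanism. The second includes the covariance kernel $G$.

The tree mechanism also produces the other exponential power kernels. Say that the learning rates have *order* $\rho\in(0,1]$ if $\sum_j\eta_j\min\{1,jt\}\asymp t^\rho$. Order $1$ means $0<\sum_j j\eta_j<\infty$. For $\rho<1$, the rates $\eta_j=(j+1)^{-1-\rho}$ have order $\rho$.

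**Theorem 2.** *Let $\chi=1$, $d\ge2$ and $0<\gamma<2$.*

1. *$\mathcal H_G(\mathbb S^{d-1})=\mathcal H_\gamma(\mathbb S^{d-1})$ if and only if $\phi$ has an order $\theta$ and $\gamma=\frac{2}{1+\theta}$.*
2. *Let the learning rates have order $\rho$. Then $\mathcal H_N(\mathbb S^{d-1})=\mathcal H_\gamma(\mathbb S^{d-1})$ if and only if $\phi$ has an order $\theta$ and $\gamma=\frac{2\rho\theta}{1+\theta}$.*

*In both cases the norms are equivalent with constants independent of $d$.*

For $\rho=1$ the two powers add up to $2$, and they coincide only at the Laplace kernel. Hard tanh gives $4/3$ and $2/3$. In particular, its covariance RKHS is *smaller* than that of tanh, although it is the rougher activation.

Our third result says how much of this is present at finite depth. Let $V_T$ be the span of the spherical harmonics whose degree $k$ satisfies $\Lambda_k\triangleq\frac{k(k+d-2)}{d-1}\le T$.

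**Theorem 3.** *Let $\chi=1$, let $\phi$ have order $\theta$, and put $M_L=L^{1+1/\theta}$. Suppose that only $\eta_0$ is nonzero or that the learning rates have order $\rho$, and let $\gamma$ be the corresponding power in Theorem 2.*

1. *There are $c,C,L_0>0$ such that for all $d\ge2$ and $L\ge L_0$,*
$$C^{-1}\|f\|_{K_\gamma}\le\|f\|_{N_L}\le C\|f\|_{K_\gamma}\qquad\text{for all } f\in V_{cM_L}.$$
2. *For every $C_0$ there is $C_1$, independent of $d$ and $L$, such that $\|f\|_{N_L}\le C_0\|f\|_{K_\gamma}$ can hold on all of $V_T$ only if $T\le C_1M_L$.*

For smooth activations, this range consists of the degrees up to order $\min\{L^2,L\sqrt d\}$.

Chen and Xu also asked how the NTK and the Laplace kernel compare away from the sphere. For one smooth activation, the two spaces agree on the entire $\mathbb R^d$.

**Theorem 4.** *Let $\phi=\sin+\cos$ and $\sigma_w=1$, allow all inputs $x\in\mathbb R^d$, and train only the matrices $W_l$. The RKHS of the limiting NTK is $\mathcal H_{\rm Lap}(\mathbb R^d)$ if $\sum_j j\eta_j<\infty$, and $\mathcal H_\rho(\mathbb R^d)$ if the learning rates have order $\rho$.*

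### 1.1 Further Related Work

The closest earlier observation is due to Duvenaud et al. (2014). They composed Gaussian kernels with the input fed to every layer and obtained a limit satisfying $K-\log K=1+\|x-y\|^2/2$. They remarked that it resembles the Ornstein–Uhlenbeck covariance and has non-differentiable samples. Their kernel is the one behind Theorem 4, and Theorem 1 identifies criticality as the reason for the resemblance.

At fixed depth, Bietti and Bach (2021) derived eigenvalue decay from endpoint expansions, and Murray et al. (2023) studied the power series of the NTK. Holzmüller and Schölpple (2025) determined the RKHS for activations whose only non-smoothness is at zero. Simon et al. (2022) realized prescribed dot-product kernels with one hidden layer by designing the activation. Without input injection, the NTK degenerates as the depth grows (Hayou et al., 2019).

Network (1) is the untied form of a deep equilibrium model (Bai et al., 2019). Feng and Kolter (2023) derived its limiting NTK in the contractive regime, and Ling et al. (2024) compared such kernels with shallow ones in high dimension. Power-law spectra of recurrent networks near or beyond the onset of chaos were studied numerically by Morales and Muñoz (2021) and by mean-field theory by Bauer et al. (2026). Our equation (8) has the form of the equation of state for dropout in Fernandez Sarmiento (2026), where the exponents $2$ and $3/2$ separate smooth from kinked activations. To our knowledge, none of these works identifies an RKHS at the edge of chaos.

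Liang and Tran-Bach (2020) connected compositional kernels with branching processes. The $n^{-3/2}$ law for critical trees goes back to Otter (1949). Leaf counts were treated by Kortchemski (2012) in stable domains of attraction, and reduced to total progenies by Rizzolo (2015). We use that reduction and the Fourier method for local limit theorems (Gnedenko and Kolmogorov, 1954). Our hypotheses are weaker than regular variation, so we prove the estimates we need.

## 2 Preliminaries

Write $[u^n]A$ for the $n$-th coefficient of a power series $A$, and $\|A\|_\infty=\sup_n|[u^n]A|$. Let $\mathcal P$ be the set of power series with nonnegative summable coefficients. We write $A\preceq B$ if $[u^n]A\le[u^n]B$ for all $n$. Note that $\|AB\|_\infty\le\|A\|_\infty B(1)$ for $B\in\mathcal P$.

Constants in $\lesssim$ and $\asymp$ may depend on the activation, the variances, the learning rates and the fixed series under discussion. They never depend on the depth. They depend on $d$ only in the proofs of Lemma 7 and Theorem 4.

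For $A=\sum_n a_nu^n\in\mathcal P$ and $0\le t\le1$, define
$$\Delta_A(t)\triangleq A(1)-A(1-t)\asymp\sum_na_n\min\{1,nt\}.\tag{2}$$
This function is concave and nondecreasing, and it vanishes at $0$. Hence $\int_0^t\Delta_A\asymp t\Delta_A(t)$, and $\Delta_A(t)\asymp\Delta_A(t')$ when $t\asymp t'$. If $A$ is not constant, then $\Delta_A(t)\gtrsim t$.

We say that $A$ has *order* $\beta\in(0,1]$ if $\Delta_A(t)\asymp t^\beta$. Order $1$ is equivalent to $0<A'(1)<\infty$.

**Lemma 5** (Proof in Appendix A.1). *Let $A\in\mathcal P$ have order $\beta$. Then $\sum_{n\ge T}a_n\lesssim T^{-\beta}$ for $T\ge1$, and $\sum_{n\le T}na_n\asymp T^{1-\beta}$ for large $T$. If $\beta<1$, there is $D>1$ such that $\sum_{T\le n\le DT}a_n\gtrsim T^{-\beta}$ for all $T\ge1$.*

### 2.1 Positive Definite Kernels

**Lemma 6** (Aronszajn, 1950). *For positive definite kernels on the same set, $\mathcal H_K\subseteq\mathcal H_{\tilde K}$ if and only if $C\tilde K-K$ is positive definite for some $C>0$.*

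Every $A\in\mathcal P$ defines a positive definite kernel $A(u)$ on $\mathbb S^{d-1}$, where $u=x^\top y$.

**Spherical Harmonics.** We use the following standard facts (Atkinson and Han, 2012; DLMF, §18.18). Let $P_k$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^{d-1}$, normalized by $P_k(1)=1$. Then $|P_k|\le1$ on $[-1,1]$ and $P_k'(1)=\Lambda_k\ge k$.

In the expansion $u^n=\sum_k\pi_n(k)P_k(u)$, the weight $\pi_n(k)$ vanishes unless $n-k\in\{0,2,4,\dots\}$. For such $n$ it equals $2^{-n}n!\big/\big[(\tfrac{n-k}2)!\,\Gamma(\tfrac{n+k+d}2)\big]$ times a positive factor depending only on $k$ and $d$. Therefore
$$\frac{\pi_{n+2}(k)}{\pi_n(k)}=\frac{(n+1)(n+2)}{(n-k+2)(n+k+d)}.\tag{3}$$

Put $\mu_k(A)=\sum_na_n\pi_n(k)$. If $f_k$ is the component of $f$ of degree $k$, and $d_k$ is the dimension of the harmonics of that degree, the RKHS norm is
$$\|f\|_A^2=\sum_kd_k\|f_k\|_{L^2}^2/\mu_k(A).$$
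Comparing norms thus amounts to comparing the numbers $\mu_k$.

**Exponential Power Kernel.** On the sphere, $K_\gamma(u)=e^{-c(1-u)^{\gamma/2}}$ for some $c>0$. It has order $\gamma/2$, and
$$[u^n]K_\gamma\asymp(n+1)^{-1-\gamma/2}.\tag{4}$$
The asymptotic rate is from Chen and Xu (2021, Section 4). Every coefficient is positive because $1-(1-u)^{\gamma/2}$ has positive coefficients in all degrees $n\ge1$.

**Network Kernels.** We assume throughout that $\sigma_w,\sigma_u,\sigma_b>0$ and
$$q=\sigma_w^2\,\mathbb E\phi(X)^2+\sigma_u^2+\sigma_b^2 .$$
We also assume that $\phi$ is locally absolutely continuous and not affine, and that $\phi(X),\phi'(X)\in L^2$. Define
$$s=\sigma_u^2/q,\qquad F(z)=\big(\sigma_b^2+\sigma_w^2\,\mathbb E\,\phi(X)\phi(X_z)\big)/q .$$

The Hermite expansion of $\phi$ gives $F,F'\in\mathcal P$ and $F'(z)=\sigma_w^2\,\mathbb E\,\phi'(X)\phi'(X_z)$ (Daniely et al., 2016). We have $F(0)>0$, $F(1)=1-s$ and $F'(1)=\chi$, and $F$ has a positive coefficient of degree at least $2$. Set
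$$\omega(t)\triangleq\Delta_{F'}(t)=\tfrac12\sigma_w^2\,\mathbb E|\phi'(X)-\phi'(X_{1-t})|^2,\qquad\psi(t)\triangleq\int_0^t\omega\asymp t\,\omega(t).\tag{5}$$
Then $\Delta_F(t)=\chi t-\psi(t)$. The order of $\phi$ is the order of $F'$, and the order of the learning rates is the order of $\eta(z)\triangleq\sum_j\eta_jz^j$.

The usual infinite-width recursions (Jacot et al., 2018; Feng and Kolter, 2023) give the covariance and tangent kernels of (1). We divide both by $q$ and take the recursions as our definition:
$$G_0=u,\quad G_{l+1}=su+F(G_l),\quad\dot G_l=F'(G_l),$$
$$N_L=\sum_{j=0}^L\eta_jE_{L,j},\qquad E_{L,j}=G_{L-j}\prod_{i=L-j}^{L-1}\dot G_i .\tag{6}$$

The edge of chaos can be reached at variance $q$ exactly when $\mathbb E\phi(X)^2<q\,\mathbb E\phi'(X)^2$. Indeed, $\chi=1$ fixes $\sigma_w$, and this inequality leaves room for $\sigma_u,\sigma_b>0$. By the Gaussian Poincaré inequality, it holds for every odd non-affine $\phi$. For ReLU it fails, and the network is always ordered.

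Finally, suppose that $\phi'$ is a Lipschitz function plus a nonconstant step function with finitely many jumps. As $t\to0$, the points $X$ and $X_{1-t}$ straddle exactly one jump with probability $\asymp\sqrt t$, and several jumps with probability $o(\sqrt t)$. The Lipschitz part has mean squared increment $O(t)$. Hence $\phi$ has order $1/2$.

## 3 Results on Laplace Kernel

This section proves Theorem 1. We first show that, in fixed dimension, the order of a kernel decides whether its RKHS is $\mathcal H_\gamma$. The criterion is in the spirit of the endpoint theorem of Bietti and Bach (2021), but it needs no asymptotic expansion.

**Lemma 7** (Proof in Appendix A.2). *Let $d\ge2$ and $0<\gamma<2$.*

1. *If a positive definite kernel $A(x^\top y)$ has RKHS $\mathcal H_\gamma(\mathbb S^{d-1})$, then $A(1)-A(1-t)\asymp t^{\gamma/2}$.*
2. *If $A\in\mathcal P$ has order $\gamma/2$, $a_0>0$, and $a_{n+1}\gtrsim a_n$ for all $n$, then $\mathcal H_A(\mathbb S^{d-1})=\mathcal H_\gamma(\mathbb S^{d-1})$.*

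For a smooth activation, $N_L'(1)<\infty$. Part (1) then shows that no finite depth gives the Laplace RKHS. We next pass to infinite depth.

**Lemma 8** (Proof in Appendix A.3). *If $\chi>1$, then $N_L$ has no pointwise limit that is finite and continuous at $u=1$. If $\chi\le1$, then $G_L\to G$ and $N_L\to N$ uniformly on $[-1,1]$, where $G,N\in\mathcal P$, $G(1)=1$, and*
$$G=su+F(G),\qquad N=\Phi(G),\qquad\Phi(z)\triangleq z\,\eta(F'(z)).\tag{7}$$
*Both $G$ and $N$ satisfy the coefficient conditions $a_0>0$ and $a_{n+1}\gtrsim a_n$.*

Equation (7) describes a Galton–Watson tree. Each vertex is a marked leaf with probability $s$, and is unmarked with $r$ children with probability $[z^r]F$. The mean number of children is $\chi$, and $[u^n]G$ is the probability of $n$ marked leaves.

Let $\chi\le1$ and write $\tau=\Delta_G(t)$. Evaluating (7) at $u=1-t$ gives
$$(1-\chi)\tau+\psi(\tau)=st,\qquad\Delta_N(t)=\Delta_\Phi(\tau).\tag{8}$$
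Moreover,
$$\Delta_\Phi(\tau)=\tau\eta(\chi)+(1-\tau)\big[\eta(\chi)-\eta(\chi-\omega(\tau))\big].$$
If the function $\eta(z)$ is not constant, concavity shows that the bracket is $\gtrsim\omega(\tau)\gtrsim\tau$. If $\chi<1$, the bracket is also $\lesssim\omega(\tau)$, since $\eta'(\chi)<\infty$. Thus, for $0<\tau\le1$,
$$\Delta_\Phi(\tau)\asymp\begin{cases}\tau&\text{if }\eta(z)\text{ is constant},\\ \omega(\tau)&\text{if }\eta(z)\text{ is not constant and }\chi<1,\\ \Delta_\eta(\omega(\tau))&\text{if }\eta(z)\text{ is not constant and }\chi=1.\end{cases}\tag{9}$$

*Proof of Theorem 1.* By Lemmas 7 and 8, the two spaces agree if and only if $\chi\le1$ and $\Delta_N(t)\asymp\sqrt t$.

Let $\chi<1$. Then (8) gives $\tau\asymp t$. By (9), $\Delta_N(t)\asymp\sqrt t$ holds exactly when $\eta(z)$ is not constant and $\omega(t)\asymp\sqrt t$. This is case (1).

Let $\chi=1$. Then (5) and (8) give
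$$\tau\,\omega(\tau)\asymp t.\tag{10}$$
Since $\omega(\tau)\gtrsim\tau$, we obtain $\tau\lesssim\sqrt t\lesssim\omega(\tau)$. As $t$ varies, $\tau$ and $\omega(\tau)$ cover intervals with left endpoint $0$. So each of these two inequalities can be reversed if and only if $\phi$ has order $1$. This settles the case of constant $\eta(z)$.

Otherwise $\Delta_N(t)\asymp\Delta_\eta(\omega(\tau))\gtrsim\omega(\tau)\gtrsim\sqrt t$. The two ends are comparable if and only if both $\eta$ and $\phi$ have order $1$. This gives case (2). ∎

## 4 Results on Exponential Power Kernel

This section proves Theorem 2. To obtain constants independent of $d$, we compare Maclaurin coefficients, as Chen and Xu did. An order $\theta$ does not provide analytic continuation beyond the unit disk, so we replace singularity analysis by random walk estimates.

In Theorem 9 and Lemmas 10 and 11, assume that $\chi=1$ and $\phi$ has order $\theta$, and put $\alpha=1+\theta\in(1,2]$.

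**Theorem 9.** *If $A\in\mathcal P$ has order $\beta$, then $[u^n]A(G)\asymp(n+1)^{-1-\beta/\alpha}$ for all $n\ge0$.*

The first step turns the number of marked leaves into the total size of another tree.

**Lemma 10** (Proof in Appendix B.1). *Let $g=G(0)$ and $Y=(G-g)/(1-g)$. There is $Q\in\mathcal P$ with $Q(0),Q'(0)>0$ such that $Y=uQ(Y)$ and $Q(1-t)-(1-t)\asymp t^\alpha$ for $0\le t\le1$.*

In particular $Q(1)=Q'(1)=1$. Let $\xi_1,\xi_2,\dots$ be independent with probability generating function $Q$. Put $S_n=\sum_{i\le n}(\xi_i-1)$ and $r_n=n^{1/\alpha}$.

**Lemma 11** (Proof in Appendix B.2). *For all large $n$ and all integers $m\ge0$, we have $\mathbb P(S_n=-m)\lesssim r_n^{-1}e^{-m/r_n}$. If $m\le r_n$, then also $\mathbb P(S_n=-m)\gtrsim r_n^{-1}$.*

*Proof of Theorem 9.* Write $A(G)=\Psi(Y)$, where $\Psi(y)=A(g+(1-g)y)=\sum_m\Psi_my^m$ has order $\beta$. The Lagrange inversion formula (Flajolet and Sedgewick, 2009, Appendix A.6) gives
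$$[u^n]\Psi(Y)=\frac1n[y^{n-1}]\Psi'(y)Q(y)^n=\frac1n\sum_mm\Psi_m\,\mathbb P(S_n=-m).$$
For large $n$, Lemma 11 therefore yields
$$\frac1{nr_n}\sum_{m\le r_n}m\Psi_m\ \lesssim\ [u^n]\Psi(Y)\ \lesssim\ \frac1n\sum_m\Psi_m\min\{1,m/r_n\}.$$
By Lemma 5 and (2), both ends are $\asymp n^{-1}r_n^{-\beta}$. The finitely many remaining coefficients are positive, because $A$ is not constant and all coefficients of $G$ are positive. ∎

*Proof of Theorem 2.* By Lemmas 7 and 8, it suffices to decide when the kernel has order $\gamma/2$.

By (10), $G$ has this order if and only if $\tau\asymp(\tau\omega(\tau))^{\gamma/2}$. This says that $\omega(\tau)\asymp\tau^\theta$ with $\theta=2/\gamma-1$.

By (9) and (10), $N$ has this order if and only if $\omega(\tau)^{\rho-\gamma/2}\asymp\tau^{\gamma/2}$. This forces $\rho>\gamma/2$, and says that $\omega(\tau)\asymp\tau^\theta$ with $\theta=\gamma/(2\rho-\gamma)$.

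In both cases $\theta\le1$, since $\omega(\tau)\gtrsim\tau$. Solving for $\gamma$ gives the stated powers.

For the constants, apply Theorem 9 to $A(z)=z$, which has order $1$, and to $A=\Phi$, which has order $\rho\theta$. By (4), the resulting kernel lies between $cK_\gamma$ and $CK_\gamma$ in the order $\preceq$. The same bounds then hold for every $\mu_k$ in every dimension. ∎

Every $\gamma\in(0,2)$ occurs. Tanh gives $\gamma=\rho$ for any $\rho\le1$. For $\theta<1$, an odd activation whose squared Hermite coefficients are $n^{-2-\theta}$ for odd $n$ has order $\theta$. Its covariance kernel gives the power $2/(1+\theta)\in(1,2)$.

## 5 Results on Finite Depth

In this section $\chi=1$ and $\phi$ has order $\theta$. Put $\kappa=\theta/\alpha$, so that $M_L=L^{1/\kappa}$, and let $\dot G=F'(G)$. The next theorem controls all coefficients of the terms in (6) at once.

**Theorem 12** (Proof in Appendix C). *For $L\ge1$ and $1\le j\le L$,*
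$$\|E_{L,0}-G\|_\infty\lesssim\frac{L^{-1/\theta}}{M_L},\qquad\|E_{L,j}-G\dot G^j\|_\infty\lesssim\frac{j}{LM_L}.$$
*Moreover, $\|G\dot G^j\|_\infty\lesssim1/M_j$ for all $j\ge1$.*

*Proof of part (1) of Theorem 3.* Let $\beta$ be the order of $\Phi$. It is $1$ or $\rho\theta$ in the two cases of the theorem, and $\gamma=2\beta/\alpha$. Summing Theorem 12 over $j$ gives
$$\|N_L-N\|_\infty\lesssim\frac1{M_L}\Big(L^{-1/\theta}+\sum_j\eta_j\min\{1,j/L\}\Big)\lesssim\frac{L^{-\beta/\theta}}{M_L}=M_L^{-1-\gamma/2}.$$

Take $T=c_0M_L$ with $c_0$ small, and $L$ so large that $T\ge4$. By Theorem 9, $[u^n]N_L\asymp(n+1)^{-1-\gamma/2}$ for $n\le T$. Since $N_L(1)\le N(1)$,
$$\sum_{n>T}[u^n]N_L\le\sum_{n>T}[u^n]N+(T+1)\|N_L-N\|_\infty\lesssim T^{-\gamma/2}.$$
By (4), $K_\gamma$ has the same two properties.

Let $A$ be either kernel, and let $\Lambda_k\le T/2$. The ratio (3) is at most $1$ exactly when $n+2\ge\Lambda_k$. Hence $\pi_n(k)$ is positive and nonincreasing along the integers $n\ge T/2$ with the parity of $k$. There are $\gtrsim T$ such integers in $[T/2,T]$, so
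$$\sum_{n>T}a_n\pi_n(k)\lesssim\sum_{T/2\le n\le T}(n+1)^{-1-\gamma/2}\pi_n(k).$$
Thus $\mu_k(N_L)$ and $\mu_k(K_\gamma)$ are both comparable to $\sum_{n\le T}(n+1)^{-1-\gamma/2}\pi_n(k)$. This proves the claim with $c=c_0/2$. ∎

*Proof of part (2) of Theorem 3.* For $l\le L$, we have $G_l'(1)=1+sl\le2L$. Hence $G_l(1-t)\ge1-\min\{1,2Lt\}$, and (6) gives
$$\Delta_{N_L}(t)\le\Delta_\Phi(\min\{1,2Lt\})\lesssim(Lt)^\beta .$$

Evaluating the expansion of $u^n$ and its derivative at $1$ gives $\sum_k\pi_n(k)=1$ and $\sum_k\pi_n(k)\Lambda_k=n$. For $T\ge1$, Markov's inequality and (2) then give $\sum_{\Lambda_k>T}\mu_k(K_\gamma)\lesssim T^{-\gamma/2}$.

The hypothesis says that $\mu_k(K_\gamma)\le C_0^2\mu_k(N_L)$ whenever $\Lambda_k\le T$. Since $\Delta_A(t)=\sum_k\mu_k(A)(1-P_k(1-t))$ and $0\le1-P_k\le2$, we obtain
$$t^{\gamma/2}\asymp\Delta_{K_\gamma}(t)\lesssim C_0^2(Lt)^\beta+T^{-\gamma/2}.$$
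Take $t=D/T$, with a constant $D$ large enough to absorb the last term. If $T<D$, there is nothing to prove. Otherwise, since $\beta-\gamma/2=\beta\kappa$, we get $1\lesssim C_0^2(M_L/T)^{\beta\kappa}$, as required. ∎

At the edge of chaos, $N_L(1)=\sum_{j\le L}\eta_j$. Summable learning rates are therefore necessary for a limiting RKHS. With equal learning rates the diagonal diverges, but we can still identify the limit.

**Corollary 13.** *Let $\Theta_L=\sum_{j=0}^LE_{L,j}$ be the NTK with equal learning rates. On $(-1,1)$ it converges to $\Theta=GG'/s$. The Maclaurin coefficients of $\Theta$ are comparable to those of the Riesz kernel $\|x-y\|^{-2\theta/(1+\theta)}$. The same holds for $\Theta_L$ in the degrees $n$ with $n+1\le cM_L$, for some $c>0$.*

For smooth activations, this Riesz kernel is the Coulomb kernel $1/\|x-y\|$.

*Proof.* Differentiating (7) gives $G'=s/(1-\dot G)$, so $\sum_jG\dot G^j=(G^2)'/(2s)=\Theta$. Theorem 9 with $A(z)=z^2$ gives
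$$[u^n]\Theta\asymp(n+1)^{\kappa-1}\asymp[u^n](1-u)^{-\kappa}.$$
Since $1/\kappa\ge2$, Theorem 12 gives $\|\Theta_L-\Theta\|_\infty\lesssim L/M_L+\sum_{j>L}j^{-1/\kappa}\lesssim M_L^{\kappa-1}$. All three claims follow. ∎

## 6 Closed-Form Results

Two activations allow the fixed-point equation to be solved exactly.

Take first $\phi(x)=x^2-1$, $q=1$, $\sigma_w^2=1/4$ and $\sigma_u^2+\sigma_b^2=1/2$. Then $F(z)=\sigma_b^2+z^2/2$ and $\chi=1$. Equation (7) becomes $(1-G)^2=2\sigma_u^2(1-u)$, so
$$G(x,y)=1-\sigma_u\|x-y\| .$$
Every $G_L$ is a polynomial, yet the limit has the cusp of the Laplace kernel. The second example is Theorem 4.

*Proof of Theorem 4.* For $\phi=\sin+\cos$ and any centered normal pair $(Z,Z')$,
$$\mathbb E\,\phi(Z)\phi(Z')=\mathbb E\,\phi'(Z)\phi'(Z')=e^{-\mathbb E(Z-Z')^2/2}.$$
Let $R_l$ be this value for the preactivations of $x,y\in\mathbb R^d$ at layer $l$. Then $R_l=ve^{R_{l-1}-1}$, where $v=e^{-\sigma_u^2\|x-y\|^2/2}$. The tangent kernel for the matrices $W_l$ is $\sum_{j<L}\eta_jR_{L-j-1}\cdots R_{L-1}$.

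The map $R\mapsto ve^{R-1}$ is increasing and has a unique fixed point in $[0,1]$, to which $R_l$ converges. By Lagrange inversion, this fixed point is
$$R(v)=\sum_{n\ge1}\frac{n^{n-1}e^{-n}}{n!}v^n .$$
It satisfies $R(1)=1$ and has order $1/2$, by Stirling's formula. The limiting NTK is $A(v)=R(v)\,\eta(R(v))=\sum_{n\ge1}a_nv^n$. It has order $\gamma/2$, where $\gamma=1$ or $\gamma=\rho$ as in the statement.

As a function of $x-y$, this kernel has Fourier transform proportional to
$$\sum_{n\ge1}a_n\,n^{-d/2}e^{-\|\zeta\|^2/(2\sigma_u^2n)}.$$
Put $T=1+\|\zeta\|^2$. The factor multiplying $a_n$ is $\lesssim T^{-d/2}\min\{1,n/T\}$ for all $n$, and $\gtrsim T^{-d/2}$ for $T\le n\le DT$. By (2) and Lemma 5, the sum is $\asymp T^{-(d+\gamma)/2}$.

The Fourier transform of $K_\gamma$ is a multiple of an isotropic stable density, which is positive and also $\asymp T^{-(d+\gamma)/2}$ (Blumenthal and Getoor, 1960). Bochner's theorem and Lemma 6 give both inclusions. ∎

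## 7 Discussion

For network (1), the Laplace RKHS has exactly two sources: an activation of order $1/2$ in the ordered phase, and a smooth activation at the edge of chaos. In the second case, depth controls the range of frequencies on which the network behaves like the Laplace kernel.

Three questions remain open. First, we send the width to infinity before the depth. How wide must a network be for Theorem 3 to hold? Second, our layers are independent. With tied weights, the Jacobian of the equilibrium equation should become nearly singular at $\chi=1$, so finite width may impose its own frequency cutoff. Third, away from the sphere $\chi$ generally depends on $\|x\|$. Theorem 4 avoids this through a special activation. For tanh, one expects ordered and chaotic regions separated by a critical sphere, and we have not determined the function space near that sphere.

# Appendices

## A Proofs for Laplace Kernel

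### A.1 Proof of Lemma 5

Both upper bounds follow from (2) with $t=1/T$. If $\beta=1$, the lower bound holds because $A$ is not constant.

Let $\beta<1$ and $b>1$. Apply (2) with $t=1/(bT)$, and use the upper bounds on the ranges $n<T$ and $n>b^2T$. This gives
$$c(bT)^{-\beta}\le\sum_{T\le n\le b^2T}a_n+C(bT)^{-\beta}\big(b^{\beta-1}+b^{-\beta}\big),$$
with $c,C$ independent of $b$. For large $b$ the last term is absorbed, which proves the final claim with $D=b^2$. It follows that $\sum_{n\le DT}na_n\gtrsim T^{1-\beta}$, which is the remaining lower bound. ∎

### A.2 Proof of Lemma 7

(1) By Lemma 6, $CA-K_\gamma$ and $CK_\gamma-A$ are positive definite for some $C$. A positive definite zonal kernel is largest at $u=1$. Hence $A(1)-A(1-t)\asymp\Delta_{K_\gamma}(t)\asymp t^{\gamma/2}$.

(2) By (4), $K_\gamma$ satisfies the same hypotheses as $A$. It therefore suffices to show that $\mu_k(A)\lesssim\mu_k(\tilde A)$, uniformly in $k$, for any two series $A,\tilde A$ satisfying them.

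Take $D$ from Lemma 5 for $\tilde A$. For $T=1,2,4,\dots$, let $I_T$ be the set of integers in $[2T,2DT+1]$ with the parity of $k$. Lemma 5 and the condition $\tilde a_{n+1}\gtrsim\tilde a_n$ give
$$\sum_{T\le n<2T}a_n\lesssim T^{-\gamma/2}\lesssim\sum_{m\in I_T}\tilde a_m .$$

By the inequality of arithmetic and geometric means, the ratio (3) is at least $(n+1)^2/(n+1+d/2)^2\ge e^{-d/(n+1)}$. Suppose that $T\le n<2T$, $\pi_n(k)>0$ and $m\in I_T$. Then $m$ is reached from $n$ in at most $DT$ steps of size $2$, so $\pi_m(k)\ge e^{-dD}\pi_n(k)$. Consequently
$$\sum_{T\le n<2T}a_n\pi_n(k)\lesssim\sum_{m\in I_T}\tilde a_m\pi_m(k).$$
Each $m$ lies in a bounded number of the sets $I_T$. Summing over $T$, and using $a_0\lesssim\tilde a_0$ for the term $n=0$, proves the claim. ∎

### A.3 Proof of Lemma 8

**The case $\chi\le1$.** Define $B_0=0$ and $B_{l+1}=su+F(B_l)$. By induction, $B_l\preceq B_{l+1}$, $B_l\preceq G_l$ and $G_l(1)=1$. The numbers $\delta_l=1-B_l(1)$ are positive and satisfy
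$$\delta_{l+1}=\Delta_F(\delta_l)=\chi\delta_l-\psi(\delta_l).\tag{11}$$
Since $\psi>0$ on $(0,1]$, they decrease to $0$.

Hence $B_l$ increases coefficientwise to some $G\in\mathcal P$ with $G(1)=1$ and $G=su+F(G)$. Both $G-B_l$ and $G_l-B_l$ have nonnegative coefficients with sum $\delta_l$, so $|G_l-G|\le2\delta_l$ on $[-1,1]$. On this interval, $F'$ is uniformly continuous and $|F'|\le1$. Dominated convergence in (6) gives $N_L\to G\,\eta(F'(G))$ uniformly.

Let $g=G(0)\ge F(0)>0$, and choose $r\ge2$ with $f_r=[z^r]F>0$. Since $G\succeq g$ and $G\succeq su$,
$$G\succeq f_rG^r\succeq f_rg^{r-2}s\,uG .$$
Multiplying by $\eta(F'(G))$ gives the same inequality for $N$. This is the condition $a_{n+1}\gtrsim a_n$. Finally, $N(0)=g\,\eta(F'(g))>0$.

**The case $\chi>1$.** Fix $t\in(0,1]$. The numbers $\tau_l=1-G_l(1-t)$ satisfy $\tau_{l+1}=st+\Delta_F(\tau_l)$. This map of $[0,1]$ into itself is increasing, concave and positive at $0$. Thus $\tau_l$ converges to its unique fixed point $\tau$, and $\Delta_F(\tau)<\tau$.

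Since $\Delta_F'(0)=\chi>1$, we have $\tau\ge\tau_*$ for some $\tau_*>0$ independent of $t$. Concavity gives $F'(1-\tau)\le\Delta_F(\tau)/\tau<1$, so the products in (6) are bounded at $u=1-t$. Therefore
$$\lim_LN_L(1-t)=(1-\tau)\,\eta(F'(1-\tau))\le(1-\tau_*)\,\eta(1).$$
On the other hand, $N_L(1)=\sum_{j\le L}\eta_j\chi^j$ has a limit in $[\eta(1),\infty]$. ∎

## B Proofs for Exponential Power Kernel

### B.1 Proof of Lemma 10

Put $\bar g=1-g$, which is positive since $G\succeq g+su$. Equation (7) at $u=0$ gives $F(g)=g$. Hence
$$J(y)\triangleq\frac{F(g+\bar gy)-g}{\bar gy}$$
belongs to $\mathcal P$, with $J(1)=1-s/\bar g<1$ and $J'(0)=\bar gF''(g)/2>0$.

Equation (7) becomes $Y=(s/\bar g)u+YJ(Y)$. That is, $Y=uQ(Y)$ with
$$Q=\frac{s/\bar g}{1-J}\in\mathcal P,$$
and $Q(0),Q'(0)>0$. Since $F(1-\bar gt)=1-s-\bar gt+\psi(\bar gt)$, we get
$$Q(1-t)-(1-t)=\frac{\psi(\bar gt)}{\bar g\,(1-J(1-t))}\asymp t^\alpha .\qquad∎$$

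### B.2 Proof of Lemma 11

Let $A\in\mathcal P$ satisfy $A(1)=1$, and let $0<|\lambda|\le\pi$. Since $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$,
$$1-|A(e^{i\lambda})|^2=\sum_{m,n}a_ma_n\big(1-\cos((m-n)\lambda)\big)\ge\frac{2a_0}{\pi^2}\lambda^2\sum_{n\le\pi/|\lambda|}n^2a_n.\tag{12}$$

We have $Q(1-t)-(1-t)=\int_0^t\Delta_{Q'}$, so $Q'$ has order $\theta$. Lemma 5 and $Q'(0)>0$ give $\sum_{n\le T}n^2[y^n]Q\gtrsim T^{2-\alpha}$ for all $T\ge1$. By (12),
$$|Q(e^{i\lambda})|\le e^{-c|\lambda|^\alpha}\qquad(|\lambda|\le\pi).\tag{13}$$
Fourier inversion then gives $\sup_m\mathbb P(S_j=m)\lesssim1/r_j$.

For $0\le\lambda\le2$, Lemma 10 gives $\mathbb Ee^{-\lambda(\xi_1-1)}=e^\lambda Q(e^{-\lambda})\le1+C\lambda^\alpha$. Markov's inequality with $\lambda=2/r_n$ yields
$$\mathbb P(S_j\le-x)\lesssim e^{-2x/r_n}\qquad(j\le n,\ x\ge0).\tag{14}$$

**Upper bound.** Split $S_n$ into independent sums of $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ terms. If $S_n=-m$, one of them is at most $-m/2$. Apply (14) to that sum and the bound on point probabilities to the other. This gives $\mathbb P(S_n=-m)\lesssim r_n^{-1}e^{-m/r_n}$.

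**Lower bound.** Suppose that it fails. Then along some sequence $n\to\infty$ there are $m_n$ with $m_n/r_n\to x\in[0,1]$ and $r_n\mathbb P(S_n=-m_n)\to0$.

The variables $S_{\lfloor n/2\rfloor}/r_n$ have mean zero, so (14) bounds them in $L^1$. Along a subsequence they converge in law to some $Z$. By (13), its characteristic function satisfies $|\varphi_Z(\lambda)|\le e^{-c|\lambda|^\alpha/2}$. Since $\alpha>1$, $Z$ has a density $p$ that extends to an entire function. The real zeros of $p$ are therefore isolated, and $p*p$ is positive everywhere.

The characteristic function of $S_n/r_n$ converges to $\varphi_Z^2$. By (13), it is dominated by $e^{-c|\lambda|^\alpha}$ on $|\lambda|\le\pi r_n$. Hence
$$r_n\mathbb P(S_n=-m_n)=\frac1{2\pi}\int_{-\pi r_n}^{\pi r_n}e^{i\lambda m_n/r_n}\,\mathbb Ee^{i\lambda S_n/r_n}\,d\lambda\longrightarrow(p*p)(-x)>0,$$
which is a contradiction. ∎

## C Proofs for Finite Depth

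We prove Theorem 12 with the help of two lemmas.

**Lemma 14.** *Let $1\le T\le\infty$. Suppose that $A_1,\dots,A_j\in\mathcal P$ satisfy $A_r(1)=1$ and $[u^n]A_r\ge c(n+1)^{-1-\kappa}$ for $0\le n\le T$. Then $\|A_1\cdots A_j\|_\infty\lesssim j^{-1/\kappa}+1/T$, with a constant depending only on $c$ and $\kappa$.*

*Proof.* By (12), $|A_r(e^{i\lambda})|\le e^{-c'|\lambda|^\kappa}$ for $\pi/T\le|\lambda|\le\pi$. By Fourier inversion, every coefficient of the product is at most $1/T+\int_{\mathbb R}e^{-c'j|\lambda|^\kappa}d\lambda$. ∎

**Lemma 15.** *Let $A,B\in\mathcal P$ satisfy $B\preceq A$, $A(1)=1$ and $B(1)=1-\delta<1$. Then*
$$F(A)-F(B)\preceq(A-B)F'(A),\qquad\|F'(A)-F'(B)\|_\infty\le\frac{\omega(\delta)}{\delta}\|A-B\|_\infty .$$

*Proof.* Use $A^r-B^r=(A-B)\sum_{i<r}A^iB^{r-1-i}$. The sum is $\preceq rA^{r-1}$, which gives the first claim. The same identity gives $F'(A)-F'(B)=(A-B)J$ for a series $J$ with nonnegative coefficients. Evaluating at $1$ shows that $J(1)=\omega(\delta)/\delta$. ∎

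*Proof of Theorem 12.* We compare both $G$ and $G_l$ with the series $B_l$ of Appendix A.3. By (11) and $\psi(t)\asymp t^{1+\theta}$, we have $\delta_{l+1}^{-\theta}-\delta_l^{-\theta}\asymp1$. Therefore
$$\delta_l\asymp(l+1)^{-1/\theta},\qquad\omega(\delta_l)\asymp(l+1)^{-1}.$$
Below, $l\ge1$ and $l'=\lfloor l/2\rfloor$, so that $\delta_{l'}\asymp\delta_l$.

**Part I: comparing $G$ with $B_l$.** Theorem 9 with $A=F'$ gives $[u^n]\dot G\asymp(n+1)^{-1-\kappa}$. By Lemma 14, $\|\dot G^j\|_\infty\lesssim1/M_j$. This proves the last claim of the theorem.

Iterating the first bound of Lemma 15 gives $0\preceq G-B_l\preceq(G-B_{l'})\dot G^{\,l-l'}$. Combining this with the second bound, we get
$$\|G-B_l\|_\infty\lesssim\frac{\delta_l}{M_l},\qquad\|\dot G-F'(B_l)\|_\infty\lesssim\frac1{lM_l}=M_l^{-1-\kappa}.\tag{15}$$

**Part II: comparing $G_l$ with $B_l$.** Since $\dot G_l\succeq F'(B_l)$, (15) shows that $[u^n]\dot G_l\ge\frac12[u^n]\dot G$ whenever $n+1\le cM_l$, for a small constant $c$. For large $l$, Lemma 14 with $T=cM_{l'}-1$ gives
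$$\|\dot G_{l'}\cdots\dot G_{l-1}\|_\infty\lesssim1/M_l.\tag{16}$$
For bounded $l$, (16) is trivial.

Lemma 15 gives $0\preceq G_l-B_l\preceq(G_{l'}-B_{l'})\dot G_{l'}\cdots\dot G_{l-1}$. So (15) also holds with $G_l,\dot G_l$ in place of $G,\dot G$. By the triangle inequality,
$$\|G_l-G\|_\infty\lesssim\frac{l^{-1/\theta}}{M_l}\le\frac1{lM_l},\qquad\|\dot G_l-\dot G\|_\infty\lesssim\frac1{lM_l}.\tag{17}$$
Since $E_{L,0}=G_L$, this proves the first claim.

**Part III: the products.** Let $1\le j\le L/2$. Replace the $j+1$ factors of $E_{L,j}$ by their limits, one at a time. Every factor lies in $\mathcal P$ and equals $1$ at $u=1$, and every layer index is at least $L/2$. By (17), each replacement costs $\lesssim1/(LM_L)$. The total is $\lesssim j/(LM_L)$.

Let $L/2<j\le L$. Then $E_{L,j}$ contains the product in (16) with $l=L$ as a factor. Hence $\|E_{L,j}\|_\infty$ and $\|G\dot G^j\|_\infty$ are both $\lesssim1/M_L\le2j/(LM_L)$. This proves the second claim. ∎
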